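# Memory is the Price: Optimal Space–Time Tradeoffs for Sparse Training via Sketched Gradient Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse training keeps only $k$ of a model's $d$ weights in order to save memory, and gradient correction (variance reduction) has been proposed to make it fast as well. We determine how far the two savings can be combined. For smooth nonconvex objectives and large $k$, the optimal number of samples for reaching an $\epsilon$-stationary $k$-sparse model with $S\ge k\cdot\mathrm{polylog}$ bits of memory is

$$\widetilde\Theta\left(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma}{\epsilon}+\frac kS\cdot\frac{\sigma^2}{\epsilon^2}\Big)\right),$$

where $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. Thus $\widetilde O(k)$ bits suffice to match the $\epsilon^{-4}$ rate of dense SGD, with no assumption that gradients are compressible. At that memory, no algorithm improves on SGD by more than logarithmic factors. The accelerated rate $\epsilon^{-3}$ becomes available exactly at $S\approx k\sigma/\epsilon$. The upper bound comes from a new sketched gradient correction method. The lower bound also covers multi-epoch training, where it shows that $\widetilde O(k)$ bits can force essentially as many epochs as full-batch gradient descent.

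## 1 Introduction

Sparse training maintains a model with $k\ll d$ nonzero weights and repeatedly prunes and regrows connections (Mocanu et al., 2018; Evci et al., 2020). Its appeal is that training should need memory proportional to $k$. In practice it also tends to converge slowly. Lei et al. (2024) therefore set the goal of *space-time co-efficiency*. Their method, AGENT, corrects each new gradient with an adaptively weighted old gradient. To preserve the memory saving, they suggest storing the old gradient only on the active weights (their Appendix E.2).

Their convergence analysis models neither the mask nor the memory, and these are exactly where the difficulty lies. To decide which weights to grow, an algorithm has to average noisy gradients of all $d$ weights. To correct the gradient of a newly grown weight, it needs an old gradient for a weight that was inactive. Both tasks seem to require a dense vector. This leads to two questions.

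***Question 1.*** *Can sparse training converge as fast as dense SGD when the entire optimizer fits in roughly the memory of the sparse model?*

Sketching is the natural tool, but the error of a sketch grows with the norm of the vector sketched. At a good sparse model the gradient on the inactive weights need not be small, so a standard sketch has to grow as $\epsilon$ shrinks. We show that the answer is nevertheless yes. The idea is to decode only differences between two estimates of the same gradient.

***Question 2.*** *Can gradient correction accelerate sparse training within that memory, and if not, how much memory does it need?*

We show that in the worst case it cannot, even if old and new gradients are perfectly correlated. Acceleration has to be bought at a fixed rate: multiplying the memory by $m$ divides the number of samples by $m$, until the optimal dense rate is reached.

In this work, we propose **s**ketched **g**radient **c**orrection (SGC) and prove that it attains this tradeoff (Theorem 1). We prove a matching lower bound for all randomized algorithms (Theorem 2). To our knowledge, neither a dimension-free rate at memory $\widetilde O(k)$ nor a lower bound above the dense variance-reduced rate was previously known for this problem.

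## 2 Related Work

**Sparse Training:** The usual mathematical model of pruning and growth is iterative hard thresholding (Blumensath and Davies, 2009; Jain et al., 2014). Its minibatch and variance-reduced forms (Li et al., 2016; Xu et al., 2019) keep a dense gradient estimate. MISSION (Aghazadeh et al., 2018) replaces this estimate by a CountSketch (Charikar et al., 2002), analyzes a full-gradient version for regression, and leaves the stochastic version open. FetchSGD (Rothchild et al., 2020) keeps momentum in a sketch and assumes that gradients have heavy coordinates. We need no such assumption.

**Accelerating Training:** Without constraints, SGD needs $O(\epsilon^{-4})$ samples (Ghadimi and Lan, 2013). SVRG (Johnson and Zhang, 2013) introduced snapshot corrections, and the recursive estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018) gives $O(\epsilon^{-3})$, or $O(N+\sqrt N\epsilon^{-2})$ on $N$ examples. These rates are optimal (Arjevani et al., 2023; Peng et al., 2026). Xu et al. (2019) obtain them under nonconvex constraints, including sparsity, using order $d$ memory. In the unconstrained problem the correction takes no more space than the model, so the tradeoff studied here does not arise.

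**Learning with Bounded Memory:** The closest lower bound is that of Steinhardt and Duchi (2015), who show that the sample size for sparse linear regression scales as $kd/S$. See Garg et al. (2026) for related detection problems. Those bounds concern a single estimation task. We show that a comparable cost is paid again in each of $L\Delta/\epsilon^2$ stages of optimization, although the vector being estimated never changes. Memory–query tradeoffs for convex optimization (Marsden et al., 2022; Menart et al., 2026) concern exact oracles and memory larger than $d$.

## 3 Preliminaries: Stationarity and Memory

We minimize $F:\mathbb R^d\to\mathbb R$ over $k$-sparse vectors. We have stochastic gradients $g(x;\xi)$ with mean $\nabla F(x)$, typically $g=\nabla f(x;\xi)$ for a sample loss $f$.

**Stationarity.** For $k$-sparse $x$ and smoothness parameter $L$, define

$$G(x)^2=4L\max_{\|x'\|_0\le k}\Big\{\langle\nabla F(x),x-x'\rangle-L\|x'-x\|^2\Big\}.\tag{1}$$

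We call $x$ *$\epsilon$-stationary* if $G(x)\le\epsilon$. This is the standard proximal-gradient measure (Karimi et al., 2016), and $G(x)=0$ is the $2L$-stationarity of Beck and Eldar (2013). If $k=d$, then $G(x)=\|\nabla F(x)\|$, and in general $G(x)\le\|\nabla F(x)\|$.

The measure tests the mask as well as the weights. Write $g=\nabla F(x)$ and $J=\operatorname{supp}x$. Take any set $I$, and any $O\subseteq J\setminus I$ with $|J\cup I|-|O|\le k$. Maximizing in (1) over $x'$ supported on $(J\cup I)\setminus O$ gives $G(x)^2\ge\|g_{J\cup I}\|^2-\|(2Lx-g)_O\|^2$. Hence

$$\|g_J\|\le G(x),\qquad \|g_{J\cup I}\|\le2G(x)+2L\|x_O\|.\tag{2}$$

**Memory.** An *$S$-bit algorithm* works in rounds and carries a state in $\{0,1\}^S$ between them. In each round it chooses up to $K$ points from the round number, its state and its random bits. It sees their stochastic gradients on one sample and then writes a new state. At the end it outputs a $k$-sparse point. Its cost is the number of rounds, which we call the number of samples.

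In the *streaming* setting, written $N=\infty$, each round has a fresh sample. This is the protocol of Arjevani et al. (2023) with a memory bound and without exact values of $F$. In the *finite-sum* setting, $\xi$ is uniform on $N$ examples and the algorithm names the example for each round. It is *oblivious* if this sequence depends only on its random bits. Uniform sampling, reshuffling and full passes are all oblivious.

Our lower bound allows dense queries, unlimited workspace within a round, free rereadable randomness, and access to the sample losses. Our algorithm uses $K=2$ and only $k$-sparse queries, and its seeds and workspace count toward $S$. It treats the current sample's gradients as read-only input. For example, in a fully connected network each entry can be produced on demand from one activation and one backpropagated error.

## 4 Method

SGC is given in Algorithm 1, where $\mathrm{Top}_k$ keeps the $k$ entries of largest magnitude. Appendix A.1 specifies the parameters and the rounding.

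> **Algorithm 1: Sketched Gradient Correction**
>
> **Input:** number of steps $T$, period $q$, sketch width $s$, batch size $n=2^h$.
>
> Set $x_0=0$ and draw a seed for a sign matrix $\Phi\in\{\pm s^{-1/2}\}^{s\times d}$. For $t=0,\dots,T-1$:
>
> 1. If $q$ divides $t$, let $m_t$ be the mean of $\Phi g(x_t;\xi)$ over a large batch. Otherwise, let $m_t$ be $m_{t-1}$ plus the mean of $\Phi\big(g(x_t;\xi)-g(x_{t-1};\xi)\big)$ over a small batch.
> 2. Run Replay at $x_t$. It reads a batch of size $n$ with mean gradient $Z_t$, recording $\Phi Z_t$. It then emits an approximation $\hat Z_t$ of $Z_t$, one coordinate at a time.
> 3. As the coordinates arrive, use a heap of size $k$ to compute
> $$x_{t+1}=\mathrm{Top}_k\Big(x_t-\tfrac{2}{3L}\hat g_t\Big),\qquad \hat g_t=\hat Z_t+\Phi^\top(m_t-\Phi Z_t).$$
>
> **Output:** $x_t$ for a uniformly random $t<T$.

### 4.1 Sketching the Old Gradients

The vector $m_t\in\mathbb R^s$ is a sketch of the SPIDER estimator. Decoding it alone would give an error proportional to $\|\nabla F(x_t)\|$. We decode its difference from the new batch gradient instead. With $\mu=\mathbb E\,g(x_t;\xi)$,

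$$\hat g_t-\mu=(\hat Z_t-Z_t)+(I-\Phi^\top\Phi)(Z_t-\mu)+\Phi^\top(m_t-\Phi\mu).\tag{3}$$

Thresholding is affected only by the error along $2k$-sparse directions. Along those directions, $I-\Phi^\top\Phi$ multiplies the variance of the batch by about $k/s$. This is the source of the factor $k/S$. Decoding against side information in this way is the Wyner–Ziv idea, used for distributed mean estimation by Mayekar et al. (2021).

### 4.2 Replaying the New Gradient

The batch mean $Z=Z_t$ is dense and cannot be stored. Replay reconstructs it from later samples.

A CountSketch has $R$ independent rows. Each row adds the coordinates of a vector into $100s$ counters, using pairwise independent buckets and signs. The estimate of a coordinate is the median of its $R$ signed counters. The sketch is linear.

Each call to Replay draws a fresh CountSketch and a fresh $R$-wise independent hash $\pi:[d]\to\{0,1\}^h$. Label the nodes of a binary tree of depth $h$ by strings $a$, and let $U_a$ be the set of coordinates whose hash begins with $a$. Traverse the tree depth first. At a node $a$ of depth $\ell$:

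1. Read a fresh batch of $n/2^\ell$ samples, with mean gradient $Z_a$. If it fails the outlier test of Appendix A.1, redraw it, accepting the $R$-th draw in any case. The mean accepted at the root is $Z$.
2. While reading, sketch the restrictions of $Z_a$ to $U_a$ and to the sets of its children. If $a$ has parent $a^-$, subtraction gives a sketch of $D_a=(Z_{a^-}-Z_a)_{U_a}$. Keep these sketches until the traversal leaves the subtree of $a$.
3. If $a$ is a leaf, then $Z_a$ is the current sample's gradient and can be read directly. For each $j\in U_a$, emit $\hat Z_j$, defined as $(Z_a)_j$ plus the estimates of $(D_{a'})_j$ for all non-root nodes $a'$ on the path to $a$.

With exact estimates the sum would telescope to $Z_j$. Going down one level doubles the batch variance but halves the fraction of coordinates in the sketch, so every level contributes the same error. The construction combines multilevel telescoping (Giles, 2008) with subsampled sketches (Indyk and Woodruff, 2005).

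### 4.3 Connection to Other Optimizers

**Adaptive Gradient Correction:** AGENT uses an estimator of the form $g_{\rm new}+c(\widetilde g-g_{\rm old})$ with a scalar weight $c$. SGC also adds a weighted correction to a new batch gradient. Its weight is the low-rank matrix $\Phi^\top\Phi$, and the rank is set by the memory budget.

**SPIDER and SGD:** Taking $\Phi=I$ and $\hat Z_t=Z_t$ gives SPIDER with hard thresholding. Dropping the correction gives minibatch hard thresholding, which Replay implements without a dense accumulator.

## 5 Theoretical Justification

We use the following assumptions. The proofs are in Appendices A and B.

**Assumption 1** ($L$-smooth). $\mathbb E\|g(x;\xi)-g(x';\xi)\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.

**Assumption 2** (Bounded variance). $\mathbb E\|g(x;\xi)-\nabla F(x)\|^2\le\sigma^2$ for all $x$, where $\sigma>0$.

**Assumption 3** (Bounded gap). $F(0)-F(x)\le\Delta$ for all $k$-sparse $x$.

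Let $C_0$ be a large absolute constant, and put

$$\Lambda=\big\lceil C_0+\log(d+S+\sigma/\epsilon+L\Delta/\epsilon^2)\big\rceil,\qquad q=\big\lceil\min\{\sigma/\epsilon,\sqrt N\}\big\rceil .$$

A tilde on $O$ or $\Theta$ hides powers of $\Lambda$.

**Theorem 1** (Upper bound). *Suppose Assumptions 1–3 hold, $L\Delta\ge\epsilon^2$ and $S\ge k\Lambda^6$. Then SGC is an oblivious $S$-bit algorithm, its output satisfies $\mathbb E\,G(\hat x)\le\epsilon$, and it uses*

$$\widetilde O\left(q^2+\frac{L\Delta}{\epsilon^2}\Big(1+q+\frac{k\sigma^2}{S\epsilon^2}\Big)\right)$$

*samples.*

**Theorem 2** (Lower bound). *There are absolute constants $c,C>0$ with the following property. Let $N\le\infty$, $L\Delta\ge C\epsilon^2$ and*

$$S\ge k\ge C\big(L\Delta/\epsilon^2+\log(K(2+\sigma/\epsilon))\big).$$

*There is a dimension $d$, polynomial in $S$, $K$, $\sigma/\epsilon$ and $L\Delta/\epsilon^2$, in which every streaming or oblivious $S$-bit algorithm using at most*

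$$c\,\frac{L\Delta}{\epsilon^2}\Big(1+\min\Big\{N,\frac{k\sigma^2}{S\epsilon^2}\Big\}\Big)$$

*samples has $\Pr[G(\hat x)>2\epsilon]\ge2/3$ on some instance. The instance satisfies Assumptions 1–3, and every sample loss is $L$-smooth. For finite-sum algorithms that choose examples adaptively, the same holds with the minimum multiplied by $k/S$.*

**Corollary 3** (Optimal tradeoff). *Consider the streaming setting with fixed $K\ge2$, $L\Delta\ge C\epsilon^2$ and $S\ge k\Lambda^6$. Let $k$ exceed a fixed polynomial in $\sigma/\epsilon$ and $L\Delta/\epsilon^2$. Over instances of polynomially bounded dimension, the optimal number of samples for $\mathbb E\,G(\hat x)\le\epsilon$ is*

$$\widetilde\Theta\left(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^3}+\frac kS\cdot\frac{L\Delta\sigma^2}{\epsilon^4}\right).$$

*Proof.* Theorem 1 gives the upper bound. Theorem 2 gives the second and fourth terms of the lower bound. For the other two we use Theorem 3 of Arjevani et al. (2023). It states that under Assumptions 1–2, with $F(0)-\inf F\le\Delta$ and $L\Delta\ge C\epsilon^2$, every randomized algorithm needs $\Omega(L\Delta\sigma/\epsilon^3+\sigma^2/\epsilon^2)$ rounds to reach $\mathbb E\|\nabla F\|\le\epsilon$, on instances of polynomial dimension. Pad these instances to dimension $d=k$, where $G=\|\nabla F\|$. ∎

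**Remark 1** (Two Ends of the Tradeoff). At $S=\widetilde O(k)$ the optimal rate is that of dense SGD. When $\epsilon\le\sigma\le L\Delta/\epsilon$, the dense optimum $L\Delta\sigma/\epsilon^3$ is attainable if and only if $S\gtrsim k\sigma/\epsilon$, up to logarithms. This threshold depends on $d$ only logarithmically.

**Remark 2** (Number of Epochs). Take a finite sum with $N=\sigma^2/\epsilon^2$. With $\widetilde O(k)$ bits, the optimal number of epochs is $\widetilde\Theta(L\Delta/\epsilon^2)$, as for full-batch gradient descent, even with adaptive sampling. With $\widetilde O(k\sqrt N)$ bits, $\widetilde O(1+L\Delta/(\sqrt N\epsilon^2))$ epochs suffice.

**Remark 3** (Comparison with AGENT). Theorem 2 still holds if each round processes a whole minibatch of fixed size with unlimited workspace (Appendix B.4). It therefore covers AGENT with a sparsely stored old gradient, for any correction weight and any growth rule within the memory budget. On the hard instance, $g(x;\xi)-g(x';\xi)$ does not depend on $\xi$. Old and new gradients are perfectly correlated, and one dense snapshot would remove all the variance. The obstruction is thus separate from the low correlation observed by Lei et al. (2024).

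**Remark 4** (Quality of Stationary Points). Let $u$ be $k^*$-sparse. Suppose $F(u)\ge F(x)+\langle\nabla F(x),u-x\rangle+\frac\alpha2\|u-x\|^2$ and $k\ge(1+32L^2/\alpha^2)k^*$. Then $F(x)\le F(u)+8G(x)^2/\alpha$, by an argument in the style of Jain et al. (2014). Indeed, take $I=\operatorname{supp}u$ in (2), and let $O$ index the $(|J\cup I|-k)_+$ smallest entries of $x_{J\setminus I}$. Then $\|x_O\|^2\le\frac{k^*}{k-k^*}\|x-u\|^2$. Substitute (2) into $F(x)-F(u)\le\frac1\alpha\|g_{J\cup I}\|^2-\frac\alpha4\|x-u\|^2$.

## 6 Discussion and Conclusion

For smooth nonconvex objectives, space-time co-efficiency has a precise limit. A sparse optimizer needs no dense state to match dense SGD. To do better, it must remember something about weights that are currently inactive, because it cannot know which of them it will need next. Each multiple of the model size spent on that memory gives a proportional speedup, up to the optimal dense rate. A random linear sketch is an optimal way to spend it. Appendix C lists what our results leave open.

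## A Appendix: Proof of the Upper Bound

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line and do not depend on $C_0$. Let $\|u\|_*$ be the maximum of $\langle u,w\rangle$ over $2k$-sparse unit vectors $w$.

### A.1 Algorithm Reformulation

Rescale so that $L=\epsilon=1$, and round $\sigma$ up to an integer. This changes the claimed bound by a constant factor.

**Parameters.** Set $T=\lceil100\Delta\rceil$ and $s=\lfloor S/\Lambda^4\rfloor\ge k\Lambda^2$. Let $n=2^h$, $h\ge0$, be the least power of two with $n\ge\Lambda^3k\sigma^2/s$, so that $h=O(\Lambda)$. Small batches have $\Lambda q$ independent samples. A large batch is a full pass if $N\le q^2$. Otherwise $q=\sigma$, and it has $\Lambda q^2$ independent samples.

Let $R=\Theta(\Lambda)$ be odd and $r=\Theta(k\Lambda)$ be even, with large enough constants. For large $C_0$ both are at most $s$. The entries of $\Phi$ are $2r$-wise independent.

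**Rounding.** Let $\nu=1/(100d)$, and let $\mathcal X$ be the set of $k$-sparse vectors with entries in $\nu\mathbb Z\cap[-T^2,T^2]$. Then $\log|\mathcal X|=O(k\Lambda)$. We round the argument of $\mathrm{Top}_k$ to $\nu\mathbb Z^d$. Let $t^*$ be the first time with $x_t\notin\mathcal X$, capped at $T$. The algorithm stops at $t^*$, and outputs $0$ if its output index, drawn in advance, is at least $t^*$.

Assumptions 1 and 3 give $G(0)^2\le4\Delta$ and $\|\nabla F(0)\|_\infty^2\le2\Delta$. Hence $\|\nabla F\|\le\Gamma:=\sqrt{2d\Delta}+\sqrt d\,T^2$ on $\mathcal X$.

We clip each entry of each stochastic gradient at magnitude $B=100(\sigma^2+\Gamma^2)$ and round it to $\nu\mathbb Z$. From now on $g$ denotes the result and $\mu(x)$ its mean. Clipping is 1-Lipschitz, and on $\mathcal X$ it shifts the mean by at most $(\sigma^2+\Gamma^2)/B$. Rounding moves a vector by at most $0.005$. So for $x,x'\in\mathcal X$, with $v=2\sigma$,

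$$\|\mu(x)-\nabla F(x)\|\le0.015,\qquad \mathbb E\|g(x;\xi)-\mu(x)\|^2\le v^2,\qquad \mathbb E\|g(x;\xi)-g(x';\xi)\|^2\le2\|x-x'\|^2+1.\tag{4}$$

**Sign matrices.** For a fixed $u$, and a matrix $\Phi$ as above with any even $r\le s$,

$$\big\|\,\|\Phi u\|^2-\|u\|^2\big\|_{L^r}\le C\sqrt{r/s}\,\|u\|^2.\tag{5}$$

For independent entries this is Bernstein's inequality. The $r$-th moment involves only $2r$ entries at a time, so limited independence suffices (Clarkson and Woodruff, 2009).

**Outlier test.** Each call to Replay draws a fresh normalized sign matrix $\Psi$ with $O(R)$ rows and $O(R)$-wise independent entries. By (5), we can arrange that each fixed $u$ satisfies $\frac12\|u\|\le\|\Psi u\|\le2\|u\|$ with probability at least $1-e^{-R}$.

Replay first reads $R$ reference batches of size $n$. Let $\omega$ be the coordinatewise median of the images of their means under $\Psi$. A batch at depth $\ell$ with mean $Z'$ passes if $\|\Psi Z'-\omega\|\le20v_\ell$, where $v_\ell=v\sqrt{2^\ell/n}$.

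### A.2 Analysis Framework

- Lemma 1 reduces convergence to a bound on the gradient error in the norm $\|\cdot\|_*$.
- Lemma 2 bounds the error of Replay, which is the first term of (3).
- Lemma 3 handles the other two terms. The iterates depend on $\Phi$, and linear sketches can fail on such inputs (Hardt and Woodruff, 2013). Here the law of the fresh noise depends only on one or two points of $\mathcal X$, which permits a union bound.

### A.3 Lemmas

**Lemma 1.** *Let $x$ be $k$-sparse, $x^+=\mathrm{Top}_k(x-\frac23\hat g)$ and $\mathcal E=\|\hat g-\nabla F(x)\|_*$. Then*

$$F(x^+)\le F(x)-\tfrac14G(x)^2-\tfrac18\|x^+-x\|^2+3\mathcal E^2.$$

*Proof.* Let $\delta=x^+-x$, and let $x+\delta'$ attain the maximum in (1). Both displacements are $2k$-sparse. Among displacements to $k$-sparse points, $\delta$ minimizes $\langle\hat g,\delta\rangle+\frac34\|\delta\|^2$. Comparing with $\delta'$,

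$$\langle\hat g,\delta\rangle+\tfrac34\|\delta\|^2\le-\tfrac14G(x)^2+\mathcal E\|\delta'\|-\tfrac14\|\delta'\|^2\le-\tfrac14G(x)^2+\mathcal E^2.$$

Smoothness gives $F(x^+)-F(x)\le\langle\hat g,\delta\rangle+\mathcal E\|\delta\|+\frac12\|\delta\|^2$. Finish with $\mathcal E\|\delta\|\le2\mathcal E^2+\frac18\|\delta\|^2$. ∎

**Lemma 2.** *At any $x\in\mathcal X$, Replay uses at most $(h+2)Rn$ samples and $O((h+1)Rs)$ counters. With probability at least $1-CdnRe^{-cR}$,*

$$\|\hat Z-Z\|_\infty\le144\,hv/\sqrt{ns}.$$

*Proof.* The reference batches and each of the $h+1$ levels use at most $Rn$ samples. Only the sketches along one path are held at a time. This proves the resource bounds.

For the analysis, draw all $R$ candidate batches for every node in advance, and write $\mu=\mu(x)$. By Chebyshev's inequality, Hoeffding's inequality and a union bound, the following hold except with probability $CnRe^{-cR}$:

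- $\Psi$ preserves within a factor 2 the distance from $\mu$ to every candidate mean and reference mean.
- At least $3R/4$ reference means are within $4v_0$ of $\mu$. Call these good.
- Every node of depth $\ell$ has a candidate within $2v_\ell$ of $\mu$.

In each coordinate, at least $R/4$ good images deviate from $\Psi\mu$ by at least as much as the median does. Summing over coordinates gives $\frac R4\|\omega-\Psi\mu\|^2\le R(8v_0)^2$, so $\|\omega-\Psi\mu\|\le16v_0$. Every node therefore has a passing candidate, and every accepted mean satisfies $\|Z_a-\mu\|\le72v_\ell$.

The accepted means are independent of $\pi$ and of the CountSketch, so we condition on them. Fix a non-root node $a$ of depth $\ell$. Put $D=Z_{a^-}-Z_a$, $\theta=144v/\sqrt{ns}$ and

$$W=\sum_{j\in U_a}\min\{1,D_j^2/\theta^2\}.$$

Since $\|D\|\le144v_\ell$, we have $\mathbb EW\le2^{-\ell}\|D\|^2/\theta^2\le s$. A sum of independent $[0,1]$-valued variables satisfies $\mathbb EW^{p+1}\le\mathbb EW\cdot\mathbb E(W+1)^p$. By induction, $\mathbb EW^R\le(s+R)^R\le(2s)^R$. This moment is the same under $R$-wise independence, so $W\le4s$ except with probability $2^{-R}$.

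Suppose $W\le4s$, and fix $j\in U_a$ and one row of the sketch. Use a union bound for collisions with entries larger than $\theta$, and Chebyshev's inequality for the remaining entries. The row's estimate of $(D_a)_j$ errs by more than $\theta$ with probability at most $W/(100s)\le1/25$. The median does so with probability at most $2^R25^{-R/2}\le2^{-R}$.

Take a union bound over nodes and coordinates. Each $\hat Z_j-Z_j$ is a sum of $h$ such errors, which proves the claim. ∎

**Lemma 3.** *Let $\mathcal Y$ be a family of at most $e^r$ square-integrable random vectors independent of $\Phi$. With probability at least $1-3e^{-r}$ over $\Phi$, for all $y\in\mathbb R^s$ and $Y\in\mathcal Y$,*

$$\|\Phi^\top y\|_*\le C\|y\|,\qquad \mathbb E_Y\|\Phi Y\|^2\le C\,\mathbb E\|Y\|^2,\qquad \mathbb E_Y\|(I-\Phi^\top\Phi)Y\|_*^2\le C\frac rs\,\mathbb E\|Y\|^2.$$

*Proof.* Taking a $\frac12$-net on each support gives a set $\mathcal N$ of at most $(5d)^{2k}\le e^r$ unit vectors with $\|u\|_*\le2\max_{w\in\mathcal N}\langle w,u\rangle$ for all $u$. The maximum of $e^r$ variables has $L^r$ norm at most $e$ times the largest individual norm.

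By (5), $\max_{w\in\mathcal N}\|\Phi w\|^2$ therefore has $L^r$ norm at most $C$. Markov's inequality gives the first claim, except with probability $e^{-r}$.

Polarizing (5) bounds the $L^r$ norm of $\langle w,(I-\Phi^\top\Phi)u\rangle$ by $C\sqrt{r/s}\,\|u\|$. The same bound follows for $\|(I-\Phi^\top\Phi)u\|_*$. By Minkowski's integral inequality,

$$\Big\|\mathbb E_Y\|(I-\Phi^\top\Phi)Y\|_*^2\Big\|_{L^{r/2}(\Phi)}\le C\frac rs\,\mathbb E\|Y\|^2.$$

The inner expectation exceeds $e^4$ times this bound with probability at most $e^{-2r}$. A union bound over $\mathcal Y$ proves the third claim. The second follows from (5) in the same way. ∎

### A.4 Proof of Theorem 1

Apply Lemma 3 to three kinds of centered vectors: single gradients at points of $\mathcal X$, means of $n$ gradients at points of $\mathcal X$, and gradient differences at pairs of points of $\mathcal X$. There are at most $3|\mathcal X|^2\le e^r$ of them. Fix a $\Phi$ for which the conclusion holds. We bound the three terms of (3) for $t<t^*$, and write $\delta_t=x_{t+1}-x_t$.

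*First term.* Because of clipping, $\|\hat Z_t-Z_t\|\le e^{O(\Lambda)}$ always, with a constant independent of $R$. Choose $R$ so that the failure event of Lemma 2 contributes at most $1/\Lambda$. Conditionally on the past,

$$\mathbb E\|\hat Z_t-Z_t\|_*^2\le\frac{Ckh^2\sigma^2}{ns}+\frac1\Lambda\le\frac C\Lambda.$$

*Second term.* The vector $Z_t$ is one of $R$ fresh batch means. Bounding by the sum over these candidates,

$$\mathbb E\|(I-\Phi^\top\Phi)(Z_t-\mu(x_t))\|_*^2\le CR\,\frac rs\,\frac{\sigma^2}n\le\frac C\Lambda.$$

*Third term.* Let $M_t=m_t-\Phi\mu(x_t)$. At the start of a period, $\mathbb E\|M_t\|^2\le C/\Lambda$ conditionally on the past. Within a period $M_t$ is a martingale. By (4) and Lemma 3, its increment at time $t$ has conditional second moment at most $C(\|\delta_{t-1}\|^2+1)/(\Lambda q)$. The event $t<t^*$ is determined before step $t$, and each increment affects at most $q$ steps. Hence

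$$\mathbb E\sum_{t<t^*}\|\Phi^\top M_t\|_*^2\le\frac C\Lambda\Big(T+\mathbb E\sum_{t<t^*}\|\delta_t\|^2\Big).$$

*Convergence.* Rounding the iterate is equivalent to perturbing $\hat g_t$ by at most $0.0075$. Let $\mathcal E_t$ be the total error in Lemma 1, including this perturbation and the bias in (4). For large $C_0$,

$$\mathbb E\sum_{t<t^*}\mathcal E_t^2\le0.01\Big(T+\mathbb E\sum_{t<t^*}\|\delta_t\|^2\Big).$$

Sum Lemma 1 over $t<t^*$. Since $x_{t^*}$ is $k$-sparse, Assumption 3 gives

$$\tfrac14\,\mathbb E\sum_{t<t^*}G(x_t)^2+0.095\,\mathbb E\sum_{t<t^*}\|\delta_t\|^2\le\Delta+0.03T\le0.04T.$$

Output indices below $t^*$ therefore contribute at most $\sqrt{0.16}=0.4$ to $\mathbb E\,G(\hat x)$. Also $\mathbb E\|x_{t^*}\|^2\le T^2/2$, so $\Pr[t^*<T]\le1/(2T^2)$, and the default output $0$ contributes at most $0.01$. Matrices $\Phi$ for which Lemma 3 fails contribute at most $3e^{-r}\Gamma\le0.1$. Thus $\mathbb E\,G(\hat x)\le1$.

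*Memory.* Store the sign sketches without their normalizing factors. Every stored number is then a rational with $O(\Lambda)$ bits. The CountSketches take $O(s\Lambda^3)$ bits. The iterates, the heap, the other sketches and the seeds take $O(s\Lambda+k\Lambda^2+\Lambda^3)$ bits. The total is $O(S/\Lambda)$, which is at most $S$ for large $C_0$.

*Samples.* Step 1 uses $O(\Lambda(q^2+qT))$ samples in total. Replay uses $O(\Lambda^2n)=\widetilde O(1+k\sigma^2/S)$ samples per step. The schedule is oblivious once each call to Replay is padded to its maximum length with unused samples. Undoing the scaling proves the theorem. ∎

## B Appendix: Proof of the Lower Bound

The notation of this appendix is independent of Appendix A.

### B.1 Analysis Framework

The instance has $T$ stages that must be completed in order, as in the chain of Carmon et al. (2020). It also has $M\approx S/k$ blocks of weights, each with a secret key of about $k/2$ signs. Every sample gives a noisy view of all the keys.

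- Stage $t$ pulls a random block $B_t$ into the mask. The way to the next stage is revealed only when the weights of that block match its key. Every stationary point has completed all stages (Lemmas 4 and 5).
- No memory state allows more than a tenth of the blocks to be matched quickly (Lemma 6). Here we use the multi-instance technique from time–space tradeoffs in cryptography (see Chung et al., 2020).
- The block $B_t$ is independent of the state at the start of stage $t$, so most stages are slow.

### B.2 The Hard Instance

We first build a normalized instance with noise level $\bar\sigma$. Let $n=\lfloor k/2\rfloor$, $T\le k/2$ and $M=10\lceil C_1S/k\rceil$, where $C_1$ is a large constant. We also use a large constant $A$ and a small constant $\eta$, chosen in that order. Constants $C$ in this subsection and the next do not depend on $\eta$. The hypothesis on $k$ allows us to assume $n\ge\eta^{-10}$.

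Write $x=(y,z)$. The vector $y$ has blocks $y_1,\dots,y_M\in\mathbb R^n$, and $z$ consists of $T$ pools of $d_1$ coordinates each. Draw, independently and uniformly,

- keys $b_1,\dots,b_M\in\{\pm1\}^n$,
- block indices $B_1,\dots,B_T\in[M]$,
- one coordinate $c_t$ from each pool $t$.

Fix a smooth nondecreasing $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. Fix a smooth odd $\rho$ with $0\le\rho'\le1$, $\rho(u)=u$ for $|u|\le3$, and $\rho'(u)=0$ for $|u|\ge4$. Let $P=\sqrt T/\eta^5$ and $\omega(z)=\phi(2-\|z\|/P)\,z$. Define

$$\zeta_t=\omega(z)_{c_t},\qquad p_t=\big(1-\phi(\zeta_t-2)\big)\prod_{s<t}\phi(\zeta_s-2),$$

$$u_i(y)=\frac1n\sum_{j=1}^nb_{ij}\,\rho\Big(\frac{\sqrt n\,y_{ij}-1}{\eta}\Big),\qquad \gamma_i(y)=\phi\big(4u_i(y)-1\big),$$

$$\psi_t=\frac1n\sum_{j=1}^n\rho(\sqrt n\,y_{B_tj})+\eta^3\gamma_{B_t}(y)\,\rho(\zeta_t).$$

The weights $p_t$ select the first unfinished stage. The first term of $\psi_t$ pulls block $B_t$ into the mask. The second pushes $\zeta_t$ forward once that block matches its key. We call $\gamma_i$ the *gate* of block $i$, and say that a point *opens* block $i$ if $u_i(y)>1/4$. At any other point, $\gamma_i$ and its gradient vanish. Set

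$$H(x)=\tfrac12\|y\|^2+\tfrac{\eta^4}2\|z\|^2-A\sum_{t=1}^T\rho(\zeta_t-5)-\sum_{t=1}^Tp_t\psi_t,$$

$$f(x;\xi)=H(x)-\langle\mu+\xi,y\rangle,\qquad\mu=\eta b/\sqrt n.$$

In the streaming setting, $\xi\sim\mathcal N(0,\varsigma^2I_{Mn})$ with $\varsigma^2=\bar\sigma^2/(100Mn)$. In the finite-sum setting, draw $N$ such vectors and subtract their mean from each. In both cases $F=H-\langle\mu,y\rangle$. The variance is at most $\bar\sigma^2$, always in the first case and with probability at least $0.99$ in the second.

### B.3 Lemmas

**Lemma 4.** *As a function of $(y,\zeta)$, the sum $V=\sum_tp_t\psi_t$ has value, gradient and Hessian bounded by an absolute constant. Every $f(\cdot;\xi)$ is $L_0$-smooth for a constant $L_0$ independent of $\eta$, and $F(0)-F(x)\le CT$ for all $k$-sparse $x$.*

*Proof.* We have $\|\nabla\gamma_i\|\le C/\eta$ and $\|\nabla^2\gamma_i\|\le C/\eta^2$. So each $\psi_t$ has value, gradient and Hessian at most $C$.

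Put $\phi_s=\phi(\zeta_s-2)$, $\Pi_s=\prod_{l<s}\phi_l$, and $\Pi_{rs}=\prod_{l<s,\,l\ne r}\phi_l$ for $r<s$. Consider independent coins with success probabilities $\phi_s$. Then $p_t$ is the probability that the first failure occurs at $t$. Considering the first failure and the first two failures gives

$$\sum_s(1-\phi_s)\Pi_s\le1,\qquad\sum_{r<s}(1-\phi_r)(1-\phi_s)\Pi_{rs}\le1.$$

Each $p_t$ is multilinear in the $\phi_s$, and

$$\sum_t\Big|\frac{\partial p_t}{\partial\phi_s}\Big|\le2\Pi_s,\qquad\sum_t\Big|\frac{\partial^2p_t}{\partial\phi_r\partial\phi_s}\Big|\le2\Pi_{rs}.$$

Since $1-\phi$ is nonnegative with bounded second derivative, $(\phi')^2\le C(1-\phi)$. By Cauchy–Schwarz, every unit direction $e$ satisfies $\sum_t|\partial_ep_t|\le C$ and $\sum_t|\partial_e^2p_t|\le C$. The product rule gives the claim for $V$.

It follows that $V+A\sum_t\rho(\zeta_t-5)$ has gradient at most $C\sqrt T$ and Hessian at most $C$. The first and second derivatives of $\omega$ have norms at most $C$ and $C/P$. As $P\ge\sqrt T$, the chain rule gives smoothness.

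Finally, $|\rho|\le4$, and $\frac12\|y\|^2-\langle\mu,y\rangle\ge-k\eta^2/(2n)$ for $k$-sparse $y$. This bounds the gap. ∎

Take $A$ to be $2$ plus the bound on $\|\nabla V\|$, and define $G$ using $L_0$.

**Lemma 5.** *If $\eta$ is small enough, every $k$-sparse $x$ with $G(x)\le\eta^{10}$ has $\zeta_T>3$.*

*Proof.* Let $g=\nabla F(x)$ and $J=\operatorname{supp}x$. By (2), $\|g_J\|\le\eta^{10}$.

*Exactly one stage is selected.* Since $z$ is supported in $J$, we have $\eta^4\|z\|\le1+C\sqrt T$. Thus $\|z\|<P$, and $\omega$ is the identity near $z$. If some $\zeta_t\in[2,3]$, then $c_t\in J$ and $g_{c_t}\le3\eta^4-2\le-1$, which is impossible.

Suppose the conclusion fails, and let $t$ be the first index with $\zeta_t<2$. Near $x$, we have $p_t=1$ and all other $p_s$ vanish. Put $i=B_t$. Let $I$ consist of $c_t$ and the coordinates of block $i$.

*The gradient on $I$ is small.* Let $m$ be the number of zero entries of $y_i$. At each of them the gradient is $-(1+\eta b_{ij})/\sqrt n$, because $\rho'(-1/\eta)=0$. Hence $\sqrt{m/n}\le2\|g_I\|$.

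Since $k\ge n+T$, we can choose $O\subseteq J\setminus I$ of size $(|J\cup I|-k)_+\le m+1$ containing none of $c_1,\dots,c_T$. Each $j\in O$ has $g_j=x_j-\mu_j$ or $g_j=\eta^4x_j$. Therefore

$$\|x_O\|\le\eta\sqrt{(m+1)/n}+\eta^6\le2\eta\|g_I\|+2\eta^6.$$

Now (2) gives $\|g_I\|\le2\eta^{10}+4L_0\eta\|g_I\|+4L_0\eta^6$. For small $\eta$, this yields $\|g_I\|\le\eta^5$.

*The gate equals one.* Let $w_j=\sqrt n\,y_{ij}$. The gradient on block $i$ is

$$n^{-1/2}\big(w_j-\eta b_{ij}-\rho'(w_j)\big)_{j\le n}-\eta^3\rho(\zeta_t)\nabla\gamma_i,$$

and the last term has norm at most $C\eta^2$. For every $j$,

$$|w_j-\eta b_{ij}-1|\le2\,|w_j-\eta b_{ij}-\rho'(w_j)|.$$

Indeed, the two absolute values agree when $|w_j|\le3$. Otherwise they differ by at most 1, and the one on the right is at least 1. So the root mean square of $(w_j-1)/\eta-b_{ij}$ is at most $C\eta$. Since $\rho$ is 1-Lipschitz and fixes $\pm1$, we get $u_i\ge1-C\eta\ge\frac12$, and so $\gamma_i=1$.

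*Contradiction.* We now have $g_{c_t}=\eta^4\zeta_t-A\rho'(\zeta_t-5)-\eta^3\rho'(\zeta_t)$. This is at most $2\eta^4-\eta^3$ if $-3\le\zeta_t<2$, and at most $-3\eta^4$ if $\zeta_t<-3$. Both cases contradict $\|g_I\|\le\eta^5$. ∎

Now fix the algorithm's random bits. Put $\tau_0=\min\{N/2,\bar\sigma^2/M\}$. Let $\tau=\lfloor\tau_0\rfloor$ for streaming or oblivious algorithms, and $\tau=\lfloor\tau_0/M\rfloor$ for algorithms that choose examples adaptively. Treat the output as a query in one extra round. Suppose there are $Q\le T(\tau+1)/2$ rounds in all.

Let $H_t$ be $H$ with $\zeta_t,\dots,\zeta_T$ replaced by $0$. It depends only on $c_{<t}$, $B_{\le t}$ and $b$. Its value and gradient at a point depend on $b$ only through the keys of the blocks that the point opens.

For a stage $t$, a round $r$, a state $w$ and a block $i$, define a *trial* as follows. Start the algorithm at round $r$ in state $w$. Run it for $\tau$ rounds, or until round $Q$, on the losses $H_t-\langle\mu+\xi,y\rangle$ with $B_t$ set to $i$. The trial *succeeds* if one of its queries opens block $i$. All trials use the same noise vectors, indexed by round in the streaming setting and by example in the finite-sum setting.

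**Lemma 6.** *For fixed $t,r,w,c_{<t},B_{<t}$, the probability that at least $M/10$ of the $M$ trials succeed is at most $e^{-Mn/40960}$.*

*Proof.* We may assume $\tau\ge1$, so $M\le\bar\sigma^2$. Run the $M$ trials one after another. Together they read at most $\tau'=\lfloor\tau_0\rfloor$ distinct samples. List the vectors $Y=\mu+\xi$ in order of first access, padding the list to length $\tau'$ with unread samples. The trials are a deterministic function of $b$ and this list.

*Removing the signal.* Given $b$, the list is Gaussian with mean $(\mu,\dots,\mu)$ and covariance

$$\varsigma^2\big(I_{\tau'}-\tfrac1N\mathbf 1\mathbf 1^\top\big)\otimes I\succeq\tfrac12\varsigma^2I.$$

In the finite-sum setting this holds even under adaptive access, because the noise vectors are exchangeable. Call the joint law $\mathbb P$. Let $\mathbb P_0$ be the same law with mean zero, under which the list is independent of $b$. Since $\|\mu\|^2=\eta^2M$, for small $\eta$,

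$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\le\exp\Big(\frac{2\tau'\eta^2M}{\varsigma^2}\Big)\le e^{200\eta^2Mn}\le e^{Mn/20480}.\tag{6}$$

*Opening blocks without signal.* Work under $\mathbb P_0$, condition on the list, and let $m=M/10$. Order the pairs (query number, block) lexicographically. There are at most $M^2\tau K\le K\bar\sigma^4\le e^{n/1024}$ pairs, by the hypothesis on $k$.

If $m$ trials succeed, then at least $m$ distinct blocks are opened. Record the first $m$ pairs $(v_1,i_1),\dots,(v_m,i_m)$ at which a block is opened for the first time.

Fix one of the at most $e^{mn/1024}$ possible records. Let $x^{(l)}$ be query number $v_l$ in the simulation where all gates except $\gamma_{i_1},\dots,\gamma_{i_{l-1}}$ are replaced by zero. This point depends only on $b_{i_1},\dots,b_{i_{l-1}}$. If the record is the true one, the earlier queries open no other blocks. In that case $x^{(l)}$ is the true query, and it opens block $i_l$.

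By Hoeffding's inequality and $|\rho|\le4$, the conditional probability that $x^{(l)}$ opens $i_l$, given the earlier keys, is at most $e^{-n/512}$. Each record thus has probability at most $e^{-mn/512}$. Summing over records, the event in the lemma has $\mathbb P_0$-probability at most $e^{-Mn/10240}$. Cauchy–Schwarz and (6) finish the proof. ∎

### B.4 Proof of Theorem 2

**An ideal run.** Define

$$H_t^+=H_t-\eta^3\gamma_{B_t}(y)\,\rho(\zeta_t)\prod_{s<t}\phi(\zeta_s-2).$$

This function depends only on $c_{\le t}$, $B_{\le t}$ and $b$. It has two properties:

- If $|\zeta_s|<1$ for all $s\ge t$, then $H=H_t^+$ near the point.
- If the point does not open $B_t$, then $H_t^+$ and $H_t$ have the same value and gradient there.

The ideal run starts in stage 1. During stage $t$, it answers queries using $H_t^+$ in place of $H$. The stage ends after the first round in which a query opens $B_t$. The run stops when stage $T$ ends or after round $Q$.

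By the second property, the queries made in stages $1,\dots,t$ do not depend on $c_t$. Since $\|\omega(z)\|\le2P$, at most $4P^2$ entries of $\omega(z)$ have magnitude 1 or more. So the probability that some query, made in some stage $t$, has $|\zeta_s|\ge1$ for an $s\ge t$ is at most $4TQKP^2/d_1$. A polynomially large $d_1$ makes this at most $0.05$.

Outside that event, the first property shows that the real and ideal runs agree until the ideal run stops. If stage $T$ also fails to end, then the output has $|\zeta_T|<1$. Lemma 5 then gives $G(\hat x)>\eta^{10}$.

**Most stages are long.** Call a stage *short* if it ends within $\tau$ rounds. Fix $t$, and apply Lemma 6 with a union bound over all rounds and states. Except with probability $Q2^Se^{-Mn/40960}$, every pair $(r,w)$ has fewer than $M/10$ successful trials. This probability is at most $0.01$ for large $C_1$, because $\log(100Q)\le k\le S$.

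The trial outcomes are functions of $b$, the noise, $c_{<t}$ and $B_{<t}$. So are the event that stage $t$ begins, and the round and state in which it does. The index $B_t$ is uniform and independent of all these. Stage $t$ is short only if the trial with that round, that state and $i=B_t$ succeeds. Hence it is short with probability at most $0.11$.

If all $T$ stages end within $Q\le T(\tau+1)/2$ rounds, then at least $T/2$ of them are short. By Markov's inequality this has probability at most $0.22$. Altogether,

$$\Pr[G(\hat x)\le\eta^{10}]\le0.27.$$

Average over the algorithm's random bits, and condition on the event of probability at least $0.99$ that the variance is at most $\bar\sigma^2$. It follows that some valid instance has success probability below $1/3$.

**Scaling.** Replace $f(x;\xi)$ by $(L\alpha^2/L_0)f(x/\alpha;\xi)$, where $\alpha=2\epsilon L_0/(L\eta^{10})$. The new losses are $L$-smooth, and both the gradients and $G$ are multiplied by $2\epsilon/\eta^{10}$. Assumptions 2 and 3 hold with $\bar\sigma=\eta^{10}\sigma/(2\epsilon)$ and $T=\lfloor c'L\Delta/\epsilon^2\rfloor$ for a small constant $c'$. The hypotheses ensure $4\le T\le k/2$.

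We have shown that $T(\tau+1)/2-1$ samples do not suffice. Since $M=\Theta(S/k)$, the two choices of $\tau$ give the two bounds in the theorem. ∎

**Minibatches.** Suppose each round reveals $n_b$ samples at its $K$ points. The proof applies unchanged with $\tau$ replaced by $\lfloor\tau/n_b\rfloor$, since the trials still read at most $\tau_0$ distinct samples. As $n_b(\lfloor\tau/n_b\rfloor+1)\ge\tau+1$, the bound on the number of samples is the same up to a constant.

## C Limitations

**Computation.** We count samples and bits, not arithmetic. SGC runs in polynomial time, but it reads every coordinate of each sample gradient and applies a dense sketch. We have not optimized its logarithmic factors or tested it experimentally.

**Worst-case instances.** Theorem 2 requires $k\gtrsim L\Delta/\epsilon^2$, the analogue of the high-dimensional regime in dense lower bounds. It does not rule out gains on particular networks, such as those measured by Lei et al. (2024).

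**Finite sums.** For oblivious algorithms, our two bounds match up to logarithms and the cost of the first snapshot when $q\le k\sigma^2/(S\epsilon^2)\le N$. We do not determine the finite-sum tradeoff in every regime. For adaptive example selection a further gap of $S/k$ remains, which is polylogarithmic when $S=\widetilde O(k)$.
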